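# Ratio Consensus Beyond the Spectral Gap: Control Vectors and Lower Bounds for Post-Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stationary, ergodic, weakly sequentially primitive column-stochastic matrices, the error of ratio consensus is governed by the second Lyapunov exponent $\lambda_2$. We study how far post-processing can improve this. If the iteration also carries $k$ generic zero-sum vectors, a regression on a node's own history has error exponent at most $\lambda_{k+2}$. We prove two matching lower bounds, valid for almost every input. The first holds on any network whose splitting proportions are random with a regular density. It covers every estimator that knows all ratios exactly, but the weights and matrices only to subexponential precision. The second holds on an explicit family of networks and covers every estimator at one designated node. In the running-sum protocol the extra vectors can be generated locally. With randomized packet sizes, a single one can improve the rate by an unbounded factor.

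## 1 Introduction

Averaging over a network with directed and unreliable links is commonly done by the *push-sum* protocol of Kempe, Dobra and Gehrke [10], also known as *weighted gossip* [1] or *ratio consensus*. Hadjicostis, Vaidya and Domínguez-García [9] made it robust to packet losses by transmitting running sums. Their variant is linear on a network augmented with virtual buffer nodes.

Gerencsér and Gerencsér [5] identified the almost sure convergence rate as the gap $\lambda_1-\lambda_2$ between the top two Lyapunov exponents. Gerencsér and Szemerédi [7] extended this to augmented networks. More recently, Gerencsér and Kornyik [6] gave computable bounds on the rate for Markovian communication. These results concern one estimator, the current ratio at a node. They leave open whether a node could learn more from the same iteration.

For a constant matrix it can. The methods of Sundaram and Hadjicostis [16] and of Kokiopoulou and Frossard [11] recover the exact average from finitely many local values. Polynomial and adaptive filters have also been used for acceleration [12, 2]. On a changing network, algebraic gossip [3] obtains exact answers by attaching to each packet one coefficient for every source. Lower bounds are known for memoryless smooth updates [14] and for noisy channels [17], but these do not apply to arbitrary functions of an exactly observed history.

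In this work we connect the question to the rest of the Lyapunov spectrum. Each extra number in the packets removes one more exponent. Under the randomness assumptions stated below, post-processing removes no further ones. To our knowledge, the lower bounds are new even when there are no extra numbers.

Several ingredients are classical. Regression on quantities with known mean is the method of control variates [13]. Zero-sum offsets along edges are used as masks in private averaging [8]. The change of variables in our first lower bound is Doob's $h$-transform [4]. The use of exterior powers follows [5, 7].

The rest of this section gives the definitions and the results. Section 2 collects facts on Lyapunov exponents, and Section 3 proves the upper bound and the two lower bounds. Section 4 treats running sums, and Section 5 concludes.

### 1.1 Push-sum with control vectors

Let $(A_n)_{n\ge1}$ be random $p\times p$ matrices and let $M_n=A_n\cdots A_1$. Call a nonnegative matrix *weakly positive* if each of its rows is strictly positive or zero.

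**Condition 1.1.** The process $(A_n)$ is strictly stationary and ergodic, and its matrices are column-stochastic. It is weakly sequentially primitive: almost surely some $M_n$ is weakly positive.

As in [7], node $i$ is *real* if almost surely row $i$ of $M_n$ is nonzero for all large $n$. We write $\lambda_1\ge\dots\ge\lambda_p$ for the Lyapunov exponents and put $\lambda_j=-\infty$ for $j>p$. Under Condition 1.1 we have $0=\lambda_1>\lambda_2$ (Lemma 2.1).

The inputs are a value vector $x\in\mathbb R^p$ and a nonnegative, nonzero weight vector $w$. The protocol computes $x_n=M_nx$ and $w_n=M_nw$. Its target is $\bar x=\mathbf 1^\top x/\mathbf 1^\top w$. Superscripts denote coordinates or rows. Our point of comparison is the following result.

**Theorem 1.2** ([7, Theorems 1.10 and 1.11]). *Assume Condition 1.1 and the weak subexponentiality condition [7, Condition 1.7]. Then almost surely*
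$$\limsup_{n\to\infty}\frac1n\log\max_{i:\,w_n^i>0}\left|\frac{x_n^i}{w_n^i}-\bar x\right|\le\lambda_2,$$
*with equality for almost all nonnegative pairs $(x,w)$.*

Let $H=\{v\in\mathbb R^p:\mathbf 1^\top v=0\}$. We add $k\ge0$ *control vectors* from $H$, written as the columns of a $p\times k$ matrix $Z$. They undergo the same updates, so $Z_n=M_nZ$ and a packet carries $k+2$ numbers. The ratios $Z_n^i/w_n^i$ are known to tend to zero. A node can therefore fit its value ratio against its control ratios and read off the intercept.

**Definition 1.3.** Fix a real node $i$. For $a\in\mathbb R$ and $c\in\mathbb R^k$ let
$$R_m(a,c)=\frac{x_m^i}{w_m^i}-a-\frac{Z_m^i}{w_m^i}\,c,$$
with $R_m=0$ if $w_m^i=0$. Let $\beta>0$. The estimates $\hat a_n$ and $\hat a_n^\beta$ are the $a$-components of measurably chosen minimizers of, respectively,
$$\max_{n/2\le m\le n}|R_m(a,c)|^{1/m}\qquad\text{and}\qquad\sum_{m=1}^n e^{2\beta m}R_m(a,c)^2 .$$

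Minimizers exist because both objectives are continuous and coercive in the vector of residuals, which ranges over an affine space. Neither estimate requires knowledge of the network. The second is least squares with exponential forgetting, and needs only $O((k+2)^2)$ stored numbers.

Our main example is the *running-sum protocol*. Let $G=(V,E)$ be a strongly connected loopless digraph with $N\ge2$ vertices. Add one buffer node for each edge, so that $p=N+|E|$. The steps are i.i.d., and each consists of three independent random choices.

1. An edge $e$ is selected with probability $\pi_e>0$.
2. Its tail moves a fraction $s_n\in(0,1)$ of its content, the *packet size*, into the buffer of $e$.
3. The packet is lost with probability $r\in[0,1)$. Otherwise the buffer is emptied into the head of $e$.

The *schedule* is the sequence of selected edges and loss indicators. For averaging, $x$ is supported on $V$ and $w$ is the indicator of $V$.

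The buffers give a local way to create controls. For each control and each edge $e$, the tail of $e$ draws an independent standard normal number $\xi_e$. It puts $\xi_e$ into the buffer, as the initial value of the running sum, and subtracts $\xi_e$ from its own control coordinate. We call these *locally generated controls*.

### 1.2 Conditions and observations

For a set $I$ of nodes, let $\mathbb R^I$ denote the vectors supported on $I$, and let $H_I=H\cap\mathbb R^I$.

**Definition 1.4.** A deterministic subspace $K\subseteq H$ is *spanning* if almost surely $M_nK=M_nH$ for some $n$.

The space $H$ is always spanning. Smaller spaces are needed for inputs that vanish on the virtual nodes.

For a column-stochastic matrix $A$ and a positive vector $h$, put
$$A^{[h]}=\operatorname{diag}(h)\,A\,\operatorname{diag}(A^\top h)^{-1}.$$
This matrix is column-stochastic and has the same zero entries as $A$.

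**Condition 1.5.** There are a random element $S$, called the schedule, and a constant $C$ with the following properties. Given $S$, the matrices $A_n$ are independent. For all $n$, all $t\in(0,1/2]$ and all $h\in[1-t,1+t]^p$, the conditional laws of $A_n^{[h]}$ and $A_n$ are within total variation distance $Ct$.

The condition does not restrict the topology or the loss pattern. For running sums it holds whenever the packet sizes have a density of bounded variation (Section 4.2). The uniform law on any interval, however short, is an example.

**Definition 1.6.** Fix numbers $\delta_n\in(0,1]$ with $\log\delta_n=o(n)$. The *record* $D_n$ consists of:

1. the schedule $S$;
2. the exact ratios $x_m^j/w_m^j$ and $Z_m^j/w_m^j$, for all $0\le m\le n$ and all nodes $j$ with $w_m^j>0$;
3. every entry of $w_0,\dots,w_n$ and of $A_1,\dots,A_n$, each multiplied by its own factor $e^{\delta_n\zeta}$.

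The variables $\zeta$ in $D_n$ are uniform on $[-1,1]$, independent of each other and of the inputs, schedule and matrices.

Thus the record contains the ratio history of the whole network, together with $o(n)$ digits of each weight and matrix entry. Both estimates of Definition 1.3 use only a small part of item 2.

### 1.3 Main theorems

We begin with the rate attained by regression. "Almost every" refers to Lebesgue measure.

**Theorem 1.7.** *Assume Condition 1.1, and let $K$ be spanning. For almost every $Z\in K^k$, almost surely, for all $x,w$ and at every real node,*
$$\limsup_{n\to\infty}\frac1n\log|\hat a_n-\bar x|\le\lambda_{k+2},\qquad \limsup_{n\to\infty}\frac1n\log|\hat a_n^\beta-\bar x|\le\max(\lambda_{k+2},-\beta).$$

The next theorem says that a central observer holding the entire record can do no better. Let $\Theta_I$ be the set of triples $(x,w,Z)\in\mathbb R^I\times\mathbb R^I\times H_I^k$ in which $w$ is positive on $I$ and $\mathbf 1^\top w=|I|$.

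**Theorem 1.8.** *Assume Conditions 1.1 and 1.5, and let $H_I$ be spanning. Let $F_n$ be any measurable real functions of the record. Then for almost every input in $\Theta_I$, almost surely,*
$$\liminf_{n\to\infty}\frac1n\log|F_n(D_n)-\bar x|\ge\lambda_{k+2}.\tag{1}$$

For $k=0$, this extends the sharpness in Theorem 1.2 from the current ratio to every function of the record. Neither Condition 1.5 nor the limited precision in item 3 can simply be dropped (Remark 3.2). On suitable networks, however, the bound holds for a node that knows all its data exactly.

**Theorem 1.9.** *Let $p\ge k+4$, and take the complete digraph with loops, with the single edge from $p$ to $1$ removed. Let the columns of all the $A_n$ be independent, each uniform on the probability vectors that this graph allows. Then Condition 1.1 holds, node $1$ is real, and $\lambda_{k+2}>-\infty$.*

*Let $D_n'$ consist of the exact first row and first column of $A_1,\dots,A_n$, and all entries of $(x_m,w_m,Z_m)$, $0\le m\le n$, except the entries $x_m^p$. For every $w$ and almost every $Z\in H^k$, any measurable estimates $F_n(D_n')$ satisfy the bound (1) almost surely, for almost every $x$.*

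The data $D_n'$ determine everything that node $1$ holds, sends or receives. So no other local estimator can improve the exponent in Theorem 1.7 in general.

For running sums we get the exact exponent with the usual fixed initial weights.

**Theorem 1.10.** *Consider the running-sum protocol for averaging, with $k$ locally generated controls.*

*(a) Suppose the packet sizes have a density, or equal a constant outside a countable set depending only on $G$. Then for every $x\in\mathbb R^V$, almost surely, the bounds of Theorem 1.7 hold at every vertex. If $k\ge N-1$, then $\hat a_n=\bar x$ for all large $n$.*

*(b) Suppose the sizes have a density of bounded variation and $k\le N-2$. Then $\lambda_{k+2}>-\infty$. Let $F_n$ use only the schedule and the part of the record from time $m_n$ on, where $m_n\to\infty$ is deterministic and may grow arbitrarily slowly. Then (1) holds almost surely for almost every $x\in\mathbb R^V$. In particular, for almost every $x$, almost surely,*
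$$\lim_{n\to\infty}\frac1n\log|\hat a_n-\bar x|=\lambda_{k+2}.$$

Finally, we determine how many controls are needed to remove the effect of rarely used links. A *closed class* of a digraph is a strongly connected component that no edge leaves.

**Theorem 1.11.** *In the running-sum protocol, let the sizes have a density of bounded variation. Partition $E$ into nonempty sets $E_0,E_1$. Let $\pi=(1-\varepsilon)\pi^0+\varepsilon\pi^1$, where $\pi^0,\pi^1$ are fixed distributions with supports $E_0,E_1$. Let $q$ be the number of closed classes of $(V,E_0)$. There are $C,\kappa>0$ such that for all $\varepsilon\in(0,1/2]$,*
$$\lambda_q\ge-C\varepsilon,\qquad\lambda_{q+1}\le-\kappa .$$

With at most $q-2$ controls, every estimator in Theorem 1.10(b) therefore has rate $O(\varepsilon)$. With $q-1$ controls, $\hat a_n$ has rate at least $\kappa$. For two clusters joined by rare links, one extra number per packet gains a factor of order at least $1/\varepsilon$.

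## 2 Preliminaries on Lyapunov exponents

We assume Condition 1.1 throughout this section. Norms are Euclidean unless indicated, and $C$ denotes constants independent of $n$.

We use Oseledec's theorem for possibly singular matrices [15]. Almost surely, the limit $\lambda(v)=\lim\frac1n\log\|M_nv\|$ exists for all $v$. The set $\{v:\lambda(v)\le\mu\}$ is a subspace of dimension $\#\{j\le p:\lambda_j\le\mu\}$. The top exponent of the $m$th exterior power is
$$\lambda_1+\dots+\lambda_m=\lim_{n\to\infty}\tfrac1n\,\mathbb E\log\|\wedge^mM_n\|.\tag{2}$$

We also use a consequence of Birkhoff's ergodic theorem. Suppose $(A_m)_{m\ge1}$ has some property with positive probability. Then the times $t$ at which $(A_{t+m})_{m\ge1}$ has this property have a positive limiting density, almost surely. In particular, the last such time before $n$ is $n-o(n)$.

**Lemma 2.1.** *We have $0=\lambda_1>\lambda_2$, and the exponents of the process restricted to $H$ are $\lambda_2,\dots,\lambda_p$. Almost surely, for all $v$ and all nonnegative $w\neq0$,*
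$$\limsup_{n\to\infty}\frac1n\log\max_{j:\,w_n^j>0}\frac{|(M_nv)^j|}{w_n^j}\le\lambda(v).$$

*Proof.* Choose $\ell$ and $\alpha>0$ such that, with positive probability, $M_\ell$ is weakly positive and its nonzero entries are at least $\alpha$. Call a block of $\ell$ consecutive matrices good if its product has this property.

The product of a good block has a row with all entries at least $\alpha$. It therefore contracts the $\ell^1$ norm on $H$ by a factor $1-\alpha$. No step expands this norm, and disjoint good blocks occur with positive frequency. Hence $\lambda(v)<0$ on $H$. Outside $H$, conservation of $\mathbf 1^\top v$ gives $\lambda(v)=0$. This proves the first sentence.

Suppose a good block ends at time $t$. On its positive rows $w_t^j\ge\alpha\mathbf 1^\top w$. On its zero rows both $w_t$ and $M_tv$ vanish. So, coordinatewise,
$$|M_nv|\le\frac{\|M_tv\|_1}{\alpha\,\mathbf 1^\top w}\;w_n$$
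holds for $n=t$. Nonnegative matrices preserve this inequality, so it holds for all $n\ge t$. Now take $t=n-o(n)$. ∎

Both lower bounds are expressed through the distance
$$d_n=\operatorname{dist}\big(x_n,\operatorname{span}(w_n,Z_n)\big).$$

**Lemma 2.2.** *Let $K$ be spanning.*

*(a) Put $L=\{v:\lambda(v)\le\lambda_{k+2}\}$. For almost every $Z\in K^k$, almost surely $H=L+\operatorname{span}Z$.*

*(b) For almost every $(u,Z)\in K^{k+1}$, almost surely, all $x,w$ with $x-\bar xw=u$ satisfy $\liminf\frac1n\log d_n\ge\lambda_{k+2}$.*

*Proof.* By Fubini's theorem, we may fix a typical matrix sequence first.

(a) The space $L$ lies in $H$ and has codimension at most $k$ there. It contains every $\ker M_n$, so $K+L=H$. Hence almost every $k$-tuple from $K$ spans $H/L$.

(b) We may assume $\lambda_{k+2}>-\infty$. The top exponent on $\wedge^{k+1}H$ is $\lambda_2+\dots+\lambda_{k+2}$. The vectors with a smaller exponent form a proper subspace $L'$. For some $n$, the spaces $\wedge^{k+1}K$ and $\wedge^{k+1}H$ have the same image under $\wedge^{k+1}M_n$. So $L'$ does not contain $\wedge^{k+1}K$.

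Let $z_1,\dots,z_k$ be the columns of $Z$. It follows that $u\wedge z_1\wedge\dots\wedge z_k\notin L'$ outside the zero set of a nonzero polynomial on $K^{k+1}$. For such $(u,Z)$,
$$\operatorname{dist}(M_nu,\operatorname{span}Z_n)=\frac{\|M_nu\wedge M_nz_1\wedge\dots\wedge M_nz_k\|}{\|M_nz_1\wedge\dots\wedge M_nz_k\|}\ge e^{\lambda_{k+2}n-o(n)},$$
because the denominator has exponent at most $\lambda_2+\dots+\lambda_{k+1}$.

Choose $a,c$ such that $v=M_nu-aw_n-Z_nc$ has norm $d_n$. Then
$$\|aw_n\|\le|a|\,\mathbf 1^\top w=|\mathbf 1^\top v|\le\sqrt p\,d_n.$$
Hence $\operatorname{dist}(M_nu,\operatorname{span}Z_n)\le(1+\sqrt p)\,d_n$, which proves the claim. ∎

## 3 Upper and lower bounds on the rate

### 3.1 Proof of Theorem 1.7

The regression need not determine $c$ accurately. It is enough that a good fit forces an accurate intercept.

**Lemma 3.1.** *Assume Condition 1.1 and let $i$ be real. There are constants $\ell,C$ and random times $t_n\le n-\ell$ with the following properties. Almost surely $t_n=n-o(n)$, and for all large $n$, all inputs and all $(a,c)$,*
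$$|a-\bar x|\le C\max_{t_n<m\le t_n+\ell}|R_m(a,c)|.$$

*Proof.* Weak positivity is preserved by multiplication on the left by a nonnegative matrix. So row $i$ of $M_n$ is eventually positive, and then $w_n^i>0$ for every $w$.

Apply Lemma 2.1 with weight vector $\mathbf 1$ and $v=e_j-\mathbf 1/p\in H$, for each $j$. This gives
$$\frac{e_i^\top M_n}{e_i^\top M_n\mathbf 1}\longrightarrow\frac{\mathbf 1^\top}{p}.$$
The span of the rows $e_i^\top M_n$, $n\ge1$, is closed, so it almost surely contains $\mathbf 1^\top$. Thus there are $\ell,C$ such that, with positive probability,
$$\mathbf 1^\top=\sum_{m=1}^{\ell}\gamma_m\,e_i^\top M_m\quad\text{for some }\gamma\text{ with }\sum_m|\gamma_m|\le C .$$

Let $t=t_n$ be the last time up to $n-\ell$ at which the shifted sequence has this property. Multiply the shifted identity on the right by $M_t(x-aw-Zc)$. Since $\mathbf 1^\top Z=0$, for large $n$ we obtain
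$$(\bar x-a)\,\mathbf 1^\top w=\sum_{m=1}^{\ell}\gamma_m\,w_{t+m}^i\,R_{t+m}(a,c).$$
The claim follows from $w_{t+m}^i\le\mathbf 1^\top w$. ∎

*Proof of Theorem 1.7.* The vector $x-\bar xw$ lies in $H$. By Lemma 2.2(a), there is a random $c^*$ with $x-\bar xw-Zc^*\in L$. By Lemma 2.1, for every real $\mu>\lambda_{k+2}$,
$$|R_m(\bar x,c^*)|\le e^{\mu m}\quad\text{for all large }m.$$

For large $n$, the minimum of the first objective is therefore at most $e^\mu$. Its minimizer satisfies $|R_m|\le e^{\mu m}$ for $n/2\le m\le n$. Lemma 3.1 gives $|\hat a_n-\bar x|\le e^{\mu n+o(n)}$.

If also $\mu>-\beta$, the second objective at $(\bar x,c^*)$ is $O(e^{2(\beta+\mu)n})$. Its minimizer then satisfies $|R_m|=O(e^{\mu n+\beta(n-m)})$ for $m\le n$. Lemma 3.1 gives $|\hat a_n^\beta-\bar x|\le e^{\mu n+o(n)}$. Letting $\mu$ decrease proves both bounds. ∎

### 3.2 Proof of Theorem 1.8

We construct a perturbation that changes the target, preserves every ratio, and barely changes the law of the process.

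*Step 1: random inputs.* For this proof we release the constraints on the totals. For $j\in I$, let $\log w^j$, $x^j/w^j$ and the entries of $Z^j/w^j$ be independent standard normal variables. Let the other rows vanish. Put $Y=(x,w,Z)$, and reveal the totals $T=\mathbf 1^\top(w,Z)$ to the observer.

We will prove that for any measurable functions $\Phi_n$, almost surely,
$$|\Phi_n(D_n,T)-\mathbf 1^\top x|\ge\delta_nn^{-5}d_n\quad\text{for all large }n.\tag{3}$$

To see that this suffices, consider the normalized input
$$\frac{|I|}{\mathbf 1^\top w}\left(x,\;w,\;Z-w\,\frac{\mathbf 1^\top Z}{\mathbf 1^\top w}\right)\in\Theta_I .$$
Its law has the same null sets as Lebesgue measure on $\Theta_I$. Its record is a function of $(D_n,T)$. Normalization leaves $\bar x$ unchanged and multiplies $d_n$ by $|I|/\mathbf 1^\top w$.

Apply (3) with $\Phi_n$ equal to $\mathbf 1^\top w$ times the value of $F_n$ on the normalized record. For almost every input in $\Theta_I$, the error is then eventually at least $\delta_nn^{-5}d_n/|I|$, almost surely. For fixed $w$, the map $x\mapsto x-\bar xw$ is a linear surjection from $\mathbb R^I$ onto $H_I$. So Lemma 2.2(b) and $\log\delta_n=o(n)$ give (1).

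*Step 2: the perturbation.* Fix $n\ge2$, and put $t=\delta_nn^{-3}$ and $\eta=\delta_nn^{-5}$. For $g\in[1-t,1+t]^p$ define
$$h_n=g,\qquad h_{m-1}=A_m^\top h_m\quad(1\le m\le n).$$
Each $h_m$ lies in the same cube and depends only on $g$ and $A_{m+1},\dots,A_n$. Set
$$\tilde A_m=A_m^{[h_m]},\qquad\tilde Y=\operatorname{diag}(h_0)Y .$$
The diagonal factors telescope, so
$$\tilde A_m\cdots\tilde A_1\tilde Y=\operatorname{diag}(h_m)M_mY,\qquad\mathbf 1^\top\tilde Y=g^\top M_nY.\tag{4}$$
Thus all ratios up to time $n$ are unchanged, and $\tilde d_n\le2d_n$.

*Step 3: the law changes little.* Fix $g$ and condition on $S$. Replace $A_n,A_{n-1},\dots,A_1,Y$ by their perturbed versions one at a time, in this order.

When $A_m$ is replaced, condition on the original $A_{m+1},\dots,A_n$. This fixes $h_m$ and all the matrices already replaced. The variables $Y,A_1,\dots,A_m$ remain independent, with their original laws. By Condition 1.5, the replacement changes the joint law by at most $Ct$ in total variation.

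The last replacement shifts each normal variable $\log w^j$ by at most $2t$, which also costs at most $Ct$. Hence the laws of $(S,Y,A_1,\dots,A_n)$ and $(S,\tilde Y,\tilde A_1,\dots,\tilde A_n)$ are within $Cnt$.

Now compare the two records for fixed $g$, $S$, $Y$ and matrices. Items 1 and 2 agree. Item 3 consists of $O(n)$ noisy numbers. The zero ones stay zero, and the logarithm of each other one is shifted by at most $\log\frac{1+t}{1-t}\le3t$. The noise is uniform on an interval of length $2\delta_n$, so the conditional laws of the records are within $Cnt/\delta_n$.

Let $B_n$ be the event that the inequality in (3) fails at time $n$. The two comparisons and (4) give, for every $g$,
$$\mathbb P(B_n)\le\frac{Cnt}{\delta_n}+\mathbb P\Big(\big|\Phi_n\big(D_n,\,g^\top(w_n,Z_n)\big)-g^\top x_n\big|<2\eta d_n\Big).\tag{5}$$
On the right, $D_n,x_n,w_n,Z_n,d_n$ belong to the unperturbed system and do not depend on $g$.

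*Step 4: averaging over $g$.* Let $g$ be uniform on the cube, and fix all other randomness. If $d_n=0$, the last event in (5) is empty. Otherwise there is a unit vector $\nu$, orthogonal to $w_n$ and to the columns of $Z_n$, with $\nu^\top x_n=d_n$.

When $g$ moves in direction $\nu$, the arguments of $\Phi_n$ stay fixed, while $g^\top x_n$ changes at speed $d_n$. So the event meets each line parallel to $\nu$ in an interval of length at most $4\eta$. The projection of the cube onto $\nu^\perp$ has volume $(2t)^{p-1}\|\nu\|_1\le\sqrt p\,(2t)^{p-1}$. Averaging (5) therefore yields
$$\mathbb P(B_n)\le\frac{Cnt}{\delta_n}+\frac{2\sqrt p\,\eta}{t}=O(n^{-2}).$$
The Borel–Cantelli lemma proves (3). ∎

**Remark 3.2.** Two examples with two nodes and $k=0$ explain the hypotheses.

First, let $A_n$ be a known constant positive invertible matrix. If the initial ratios differ, the ratios at times $0$ and $1$ determine $w^2/w^1$, and hence $\bar x$.

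Second, take lossless push-sum with uniform packet sizes, and let node $1$ know its data exactly. One received packet reveals the ratio at node $2$, and $w_n^2=2-w_n^1$. Again $\bar x$ is determined.

In both examples $\lambda_2$ is finite.

### 3.3 Proof of Theorem 1.9

Here we hide extra value at node $p$, and perturb unobserved columns so that it stays there.

Almost surely $M_n$ is positive for $n\ge2$. So Condition 1.1 holds and every node is real. The polytope of allowed matrices contains the identity, so the determinant is a nonzero polynomial on it. The logarithm of the modulus of a nonzero polynomial is locally integrable. Hence $\sum_{j\le p}\lambda_j=\mathbb E\log|\det A_1|>-\infty$. Write $\lambda=\lambda_{k+2}$.

Fix $w$. Fix $Z$ such that the conclusion of Lemma 2.2(b) holds for almost every $x$; almost every $Z$ qualifies. Let $x$ be standard normal. Choose $U\subseteq\{2,\dots,p-1\}$ with $|U|=k+2$. Define $d_m^U$ like $d_m$, using only the coordinates in $U$. Then $d_m^U\le d_m$.

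*Step 1: the distance is visible on $U$.* Let $Q$ be a $p\times(k+2)$ matrix with orthonormal columns whose range contains the columns of $(x_{m-1},w_{m-1},Z_{m-1})$. Choose it as a measurable function of these columns. Let $A_m^U$ consist of the rows of $A_m$ in $U$. Then
$$d_m^U\ge\sigma_{\min}(A_m^UQ)\,d_{m-1}.$$

The allowed support of each column strictly contains $U$. So $A_m^U$ has bounded support and a bounded density on $\mathbb R^{(k+2)\times p}$. It is independent of $Q$. Completing $Q$ to an orthogonal matrix shows that $A_m^UQ$ has bounded support and bounded conditional density, uniformly in $Q$.

If its smallest singular value is at most $y$, then one of its columns is within $\sqrt{k+2}\,y$ of the span of the others. This has probability $O(y)$. So almost surely the smallest singular value is positive for all $m$, and at least $m^{-2}$ for all large $m$. Also $d_0^U>0$ almost surely. We conclude that, almost surely,
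$$d_m^U>0\ \text{ for all }m,\qquad\liminf_{m\to\infty}\tfrac1m\log d_m^U\ge\lambda .$$

Fix $\epsilon>0$ and put $\rho_n=e^{(\lambda-\epsilon)n}\le1$. Since $\lambda<0$, almost surely the event
$$\Gamma_n=\{d_m^U\ge\rho_n\text{ for all }0\le m<n\}$$
holds for all large $n$.

*Step 2: the perturbation.* Fix $n$. If $d_m^U\ge\rho_n$, let $\phi_m$ be the shortest vector supported on $U$ with
$$\phi_m^\top x_m=1,\qquad\phi_m^\top(w_m,Z_m)=0.$$
Its norm is $1/d_m^U\le1/\rho_n$. Otherwise put $\phi_m=0$. For $|\theta|\le\rho_nn^{-3}$ define
$$\tilde x=x+\theta e_p,\qquad\tilde A_m=A_m+\theta\,(e_p-A_me_p)\,\phi_{m-1}^\top .$$
The first column is unchanged because $1\notin U$. The first row is unchanged because $A_m^{1p}=0$.

Suppose $d_{m-1}^U\ge\rho_n$. Since $p\notin U$, direct multiplication gives
$$\tilde A_m\,(x_{m-1}+\theta e_p,\;w_{m-1},\;Z_{m-1})=(x_m+\theta e_p,\;w_m,\;Z_m).$$
So the two systems have the same $d_m^U$ up to and including the first time it falls below $\rho_n$. Hence $\Gamma_n$ holds for both systems or for neither. On $\Gamma_n$ they have the same $D_n'$, while their value totals differ by $\theta$.

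*Step 3: comparison of the laws.* Replace $x,A_1,\dots,A_n$ by their perturbed versions one at a time, now in forward order. The first replacement costs $O(n^{-3})$ in total variation.

When replacing $A_m$, condition on the original $x,A_1,\dots,A_{m-1}$ and on $A_me_p$. The columns indexed by $U$ are still independent and uniform on the simplex. Each is translated by a fixed zero-sum vector of norm at most $\sqrt2\,n^{-3}$. This also costs $O(n^{-3})$. That cost includes the chance of leaving the simplex, where we extend $F_n$ measurably in any way.

Put $\Phi_n=(\mathbf 1^\top w)F_n(D_n')$. For every allowed $\theta$ we obtain
$$\mathbb P\big(\Gamma_n,\ |\Phi_n-\mathbf 1^\top x|<\rho_nn^{-5}\big)\le Cn^{-2}+\mathbb P\big(|\Phi_n-\mathbf 1^\top x-\theta|<\rho_nn^{-5}\big).$$
The average of the last term over $|\theta|\le\rho_nn^{-3}$ is at most $n^{-2}$. By Borel–Cantelli and Step 1, almost surely $|\Phi_n-\mathbf 1^\top x|\ge\rho_nn^{-5}$ for all large $n$. Let $\epsilon\to0$ along a sequence and apply Fubini's theorem. ∎

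## 4 The running-sum protocol

Selecting every edge in turn, $N$ times over and without loss, gives a weakly positive product. So Condition 1.1 holds. The vertices are real nodes, because their diagonal entries are always positive.

Only the sender's column of $A_n$ depends on $s_n$. If the sender is $j$, this column is
$$(1-s_n)e_j+s_ne_b,\tag{6}$$
where $b$ is the buffer if the packet is lost and the receiver otherwise. All other columns are unit vectors determined by the schedule.

### 4.1 Proof of Theorem 1.11

**Lemma 4.1.** *Let the sizes have a bounded density $f$. Let $E_1\subseteq E$ be arbitrary, and let $(V,E\setminus E_1)$ have $q$ closed classes. Then*
$$\lambda_q\ge-C_f\sum_{e\in E_1}\pi_e,\qquad C_f=\log2+2\|f\|_\infty .$$
*In particular, taking $E_1=E$ gives $\lambda_N>-\infty$.*

*Proof.* Let $0<y\le1/2$. The inequality $|1+bs|\le y$ with $s\in(0,1)$ forces $|b|\ge1/2$. It then confines $s$ to an interval of length at most $4y$. Integrating this tail bound gives $\mathbb E\log|1+bs|\ge-C_f$. Hence
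$$\mathbb E\log|a+bs|\ge\log|a|-C_f\quad\text{for all real }a,b.\tag{7}$$

Choose a root $j_l$ in each closed class $V_l$. Let $P$ be the $q\times p$ matrix whose $l$th row is the indicator of $V_l$ together with the buffers of the edges of $E\setminus E_1$ inside $V_l$. Put
$$\Delta_n=\det\big(PM_n(e_{j_1},\dots,e_{j_q})\big).$$
By (6), each size enters its matrix through a rank-one term. So $\Delta_n$ is affine in each size separately. If all sizes used on $E_1$ are set to zero, the mass from each root stays in its class and the associated buffers. Then $\Delta_n=1$.

Condition on the schedule and on the other sizes. Apply (7) successively to the sizes used on $E_1$, and then take expectations. This gives
$$\mathbb E\log|\Delta_n|\ge-C_f\,n\sum_{e\in E_1}\pi_e .$$
Since $|\Delta_n|\le C\|\wedge^qM_n\|$, formula (2) bounds $\lambda_1+\dots+\lambda_q$ from below by the stated quantity. All exponents are nonpositive, so the same bound holds for $\lambda_q$. ∎

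*Proof of Theorem 1.11.* A density of bounded variation is bounded, so Lemma 4.1 gives the first inequality.

For the second, give $\wedge^{q+1}\mathbb R^p$ the $\ell^1$ norm in its standard basis. Consider a wedge of $q+1$ probability vectors. Bounding each minor by the corresponding permanent shows that its norm is at most the probability that independent samples from these vectors are all distinct. In particular, $\wedge^{q+1}A_n$ has operator norm at most $1$.

Choose $\alpha>0$ with $\mathbb P(\alpha\le s_1\le1-\alpha)>0$, and put $\ell=N|E_0|$. Call a block of $\ell$ steps *mixing* if it runs $N$ times through a fixed list of $E_0$, without loss and with all sizes in $[\alpha,1-\alpha]$. Its probability is at least some $\gamma>0$, uniformly in $\varepsilon\le1/2$.

Let $B$ be the product of a mixing block, and choose a root in each closed class. The first pass empties the buffers of $E_0$. From every vertex, a path of at most $N-1$ edges of $E_0$ leads to a root. So each column of $B$ indexed by a vertex or a buffer of $E_0$ has an entry at least $\alpha^\ell$ at some root.

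Among any $q+1$ such columns, two share a root. Their samples coincide with probability at least $\alpha^{2\ell}$. The wedge of the $q+1$ columns therefore has norm at most $1-\alpha^{2\ell}$.

Call a time $t$ *clear* if every edge of $E_1$ has been selected and its latest packet has arrived. The rows of $M_t$ at the buffers of $E_1$ then vanish. If a mixing block follows a clear time $t$, we get
$$\|\wedge^{q+1}M_{t+\ell}\|\le(1-\alpha^{2\ell})\,\|\wedge^{q+1}M_t\| .$$
The probability that $t$ is clear tends to $(1-r)^{|E_1|}$ for every $\varepsilon>0$, and the next block is independent of the past. Sum over the multiples $t$ of $\ell$ and use (2):
$$(q+1)\lambda_{q+1}\le\lambda_1+\dots+\lambda_{q+1}\le\frac{\gamma\,(1-r)^{|E_1|}}{\ell}\log(1-\alpha^{2\ell}).$$
The right side is negative and independent of $\varepsilon$. ∎

### 4.2 Proof of Theorem 1.10

Let $K\subseteq H$ be spanned by the vectors $e_{\mathrm{buffer}(e)}-e_{\mathrm{tail}(e)}$, $e\in E$. Locally generated controls have a density on $K^k$.

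Let $\tau$ be the first time at which every edge has been selected and its latest packet has arrived. It is almost surely finite and depends only on the schedule. Condition on $\tau$ and on the schedule up to $\tau$, for which there are countably many possibilities. Then $M_\tau$ is a polynomial in $s_1,\dots,s_\tau$, and its range lies in $\mathbb R^V$.

When all sizes are zero, $M_\tau$ fixes $\mathbb R^V$ and sends each buffer to the head of its edge. It then maps the generators of $K$ to the vectors $e_{\mathrm{head}(e)}-e_{\mathrm{tail}(e)}$, which span $H_V$. Consequently
$$M_\tau\mathbb R^V=\mathbb R^V,\qquad M_\tau K=M_\tau H_V=M_\tau H=H_V\tag{8}$$
holds outside the zero set of a polynomial that is nonzero at the origin. So (8) holds almost surely if the sizes have a density. It also holds for every constant size outside a countable set. In both cases $K$ and $H_V$ are spanning.

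(a) Theorem 1.7 applies with this $K$. If $k\ge N-1$, then by (8) the columns of $Z_\tau$ almost surely span $H_V$. Hence $M_\tau(x-\bar xw-Zc^*)=0$ for some $c^*$. For $n\ge2\tau$, the first objective in Definition 1.3 has minimum zero. Lemma 3.1 then gives $\hat a_n=\bar x$ for all large $n$.

(b) Lemma 4.1 gives $\lambda_{k+2}\ge\lambda_N>-\infty$.

We next check Condition 1.5. The map $A\mapsto A^{[h]}$ fixes every column that is a unit vector. In column (6), it translates $y=\log(s/(1-s))$ by $\log(h^b/h^j)$, which has modulus at most $3t$. The density of $y$ is $f(s)s(1-s)$, viewed as a function of $y$, and it has bounded variation. Translating such a density by at most $3t$ changes it in $L^1$ by at most $3t$ times its variation. So the condition holds.

Theorem 1.8 concerns almost every weight vector, whereas here $w$ is fixed. We bridge this by showing that the state at time $\tau$ has a density on $\Theta_V$ when $x$ is standard normal on $\mathbb R^V$.

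The vector $w_\tau$ is positive on $V$ and has total $N$. When all sizes are zero,
$$\frac{\partial w_\tau}{\partial s_m}=e_{\mathrm{head}(e)}-e_{\mathrm{tail}(e)},$$
where $e$ is the edge selected at step $m$. These vectors span $H_V$. The polynomial map from the sizes to $w_\tau$ therefore has differential of rank $N-1$ almost everywhere. Hence $w_\tau$ has a density on its simplex. Given the sizes, (8) shows that $(x_\tau,Z_\tau)$ has a density on $\mathbb R^V\times H_V^k$. Thus $(x_\tau,w_\tau,Z_\tau)$ has a density on $\Theta_V$.

The steps after $\tau$ form an independent copy of the process. Once $m_n>\tau$, the estimate $F_n$ is a function of the record of this copy, since the earlier schedule has been fixed. Theorem 1.8 with $I=V$ now gives (1) almost surely. Remove the conditioning and apply Fubini's theorem to obtain (1) for almost every $x$.

Finally, $\hat a_n$ uses only ratios from time $n/2$ on. It is thus covered both by this lower bound and by part (a), which gives the stated limit. ∎

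## 5 Conclusion

Under Condition 1.5, no function of the record improves on the exponent $\lambda_2$ of [5, 7] for almost every input. With $k$ generic zero-sum controls, the best exponent for such functions becomes $\lambda_{k+2}$, and each real node attains it from its own ratios. For running sums, the virtual buffers supply the controls without coordination between the nodes.

The results are asymptotic and assume exact arithmetic. The lower bounds concern post-processing of a given linear iteration. They do not cover deterministic packet sizes, or protocols that feed estimates back into their messages.
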